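# Optimal Trade Execution in a Bubble: Endogenous Pressure to Liquidate Without Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which price processes put a risk-neutral seller under pressure to liquidate, in the sense that her implementation shortfall stays positive although she faces no deadline. Short sales are excluded, the temporary impact is a power $\delta\in(0,1]$ of the selling rate, and the unaffected price is any non-negative supermartingale. We prove that there is pressure if and only if the price fails to be a true martingale when time is measured by the volume a myopic seller would trade. A drift is not necessary and a bubble is not sufficient. Under linear impact with a constant coefficient, the driftless price $dS=\sigma_0S^\beta dB$, which is a bubble for all $\beta>1$, exerts pressure exactly when $\beta>3/2$. Under the same impact the rough Bergomi model never does. We also determine all functions that can occur as the optimized price impact.

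On the analytical side, the linear-impact problem with $\beta>3/2$ reduces to the singular boundary value problem of Brunovský, Černý and Komadel, at borderline parameter values which their standing assumption excludes. For $\beta=2$ the solution is elementary.

## 1. Introduction

We consider a trader who has a large position to sell, cannot go short, and may take as long as she likes. Selling quickly depresses her execution price. We ask what must be true of the unaffected price for her to be in a hurry nonetheless, and how her cost of trading can then depend on the size of the order.

In the martingale setting of Bertsimas and Lo (1998) and Almgren and Chriss (2000), the shortfall of a risk-neutral seller due to temporary impact disappears as the deadline recedes. Brunovský, Černý and Komadel (2018), henceforth BCK, remove the deadline and take a geometric Brownian price that drifts downwards after discounting. They find that the shortfall is positive, and that for small orders the shortfall per share grows like the square root of the order size.

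Between these two cases lie the non-negative strict local martingales, which are the standard model of a price bubble (Cox and Hobson, 2005). Like the classical price they have no drift, and like the price in BCK they fall on average. Neither feature turns out to decide the matter.

The deciding object is the myopic strategy, which maximizes instantaneous revenue and appears in BCK as a benchmark. We use its cumulative volume as a clock. For any non-negative supermartingale price and any power impact with exponent $\delta\le1$, the shortfall vanishes if the price is a true martingale in this clock. Otherwise it is positive for every order size (Theorem 5.1). With a constant impact coefficient this gives an integral test for driftless diffusions, which differs from the test for a bubble (Theorem 6.1). It also shows that bubbles created by log-normal stochastic volatility, rough or not, exert no pressure (Theorem 6.2).

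Our second main result describes all value functions in this class of models. They are exactly the mixtures of the value functions of problems with a constant price and a fixed deadline (Theorem 4.1). In particular, the optimized impact is always concave in the order size. Every such mixture is attained by a continuous driftless price, so the square-root law by itself is no evidence of a drift. Under linear impact with a constant coefficient, however, a continuous driftless price can obey that law only if its volatility is unbounded near the initial price (Proposition 7.1).

Section 2 sets out the model and reviews earlier work. Section 3 introduces the myopic clock. Section 4 characterizes the value functions and Section 5 the pressure to liquidate. Section 6 applies the criterion to bubbles and Section 7 treats small orders. In Section 8 we solve the constant elasticity of variance (CEV) model. Section 9 concludes.

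## 2. The model and related literature

The filtration $(\mathcal F_t)$ satisfies the usual conditions, and $\mathcal F_0$ need not be trivial. Our standing assumptions are:

- the unaffected price $S$ is a non-negative càdlàg supermartingale with constant initial value $s>0$;
- the impact coefficient $\eta$ is a strictly positive continuous adapted process;
- the impact exponent satisfies $0<\delta\le1$.

We set $S(\infty):=0$. With this convention optional sampling applies to arbitrary stopping times.

A selling rate $v$ is *admissible* for the order size $z>0$ if it is progressively measurable and locally integrable, the inventory
$$Z(t)=z-\int_0^tv(l)\,dl$$
stays non-negative, and the integrand in
$$J(v)=E\int_0^\infty\big(Sv-\eta|v|^{1+\delta}\big)\,dt\tag{2.1}$$
is integrable with respect to $dt\otimes dP$. Purchases are allowed. The value function and the optimized price impact are
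$$V(z)=\sup_vJ(v),\qquad I(z)=1-\frac{V(z)}{sz}.\tag{2.2}$$

**Definition 2.1.** The market exerts *pressure to liquidate* if $I(z)>0$ for all $z>0$.

In BCK the impact is linear, the price is a geometric Brownian motion with drift $\lambda$, inventory grows at rate $r$, and revenue is discounted at rate $\rho>\lambda+r$. Multiplying their inventory and selling rate by $e^{-rt}$, their price by $e^{(r-\rho)t}$ and their impact coefficient by $e^{(2r-\rho)t}$ gives (2.1) with $\delta=1$. They stop trading when the inventory reaches zero, which by Lemma 3.1 below does not change the value. They express the value function through the boundary value problem
$$x^2u''=axu'+bu-\tfrac12(u'-1)^2,\qquad u(0)=0,\quad u'(\infty)=0,\tag{2.3}$$
where $\rho>\lambda+r$ corresponds to $a+b>0$. For $a+b>0$, Brunovský, Černý and Winkler (2013) prove by ODE methods that $u'>0$, $u''<0$ and $u'''>0$. For $a+b=0$ they record the solution $u(x)=x$ of the differential equation, which carries no shortfall.

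General prices have been studied mainly with a fixed horizon and with short sales permitted. Schied (2013) solves the linear-impact problem for semimartingales with $E\sup_{t\le T}S(t)^2<\infty$, a condition that excludes strict local martingales. Dolinsky and Greenstein (2024) require only $E\int_0^TS^2dt<\infty$. Guasoni and Rásonyi (2015) develop a duality theory for càdlàg prices under superlinear frictions. Becherer et al. (2018) obtain an endogenous horizon under transient impact, with the incentive to sell again supplied by drift and discounting. We know of no earlier characterization either of pressure to liquidate or of the attainable impact curves.

Three of our tools are borrowed. The induction in Section 4 follows the pattern by which Carroll and Kimball (1996) prove concavity of the consumption function: one finds a class of value functions that is stable under both expectation and intertemporal allocation. The change of measure in Theorem 6.2 is the one used to detect bubbles by Sin (1998) and Gassiat (2019). The barrier in Section 7 goes back to Keller (1957) and Osserman (1957). Popier (2007) and Kruse and Popier (2016) use such barriers for singular backward equations with a random terminal time, the latter in connection with position closing.

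## 3. The myopic clock

The integrand in (2.1) is maximized by the myopic rate
$$\bar v=\Big(\frac{S}{(1+\delta)\eta}\Big)^{1/\delta}.$$

**Lemma 3.1.**

*i) If $v\ge0$ is progressively measurable with $\int_0^\infty v\,dt\le z$, then for every stopping time $\theta$*
$$E\Big[\int_\theta^\infty Sv\,dt\,\Big|\,\mathcal F_\theta\Big]\le zS(\theta).$$

*ii) Every such $v$ with $v\le\bar v$ is admissible, and the supremum in (2.2) may be restricted to these controls. In particular $0\le V(z)\le sz$.*

*Proof.* i) Let $\theta_y=\inf\{t\ge\theta:\int_\theta^tv\,dl>y\}$. Then $\int_\theta^\infty Sv\,dt=\int_0^zS(\theta_y)\,dy$, and optional sampling gives the claim.

ii) For $0\le v\le\bar v$ the integrand in (2.1) lies between $0$ and $Sv$, so admissibility follows from i).

Now let $v$ be any admissible control. Let $\underline Z$ be the running minimum of $Z$ and put $U=Z-\underline Z\ge0$. Both processes are absolutely continuous. The process $\underline Z$ is locally constant on $\{U>0\}$, and $\dot U=0$ almost everywhere on $\{U=0\}$. Hence, almost everywhere,
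$$\tilde v:=v1_{\{U=0\}}=-\dot{\underline Z}\ge0,\qquad v1_{\{U>0\}}=-\dot U.$$
Let $\alpha_y$ and $\gamma_y$ be the first times at which $\int_0^t\dot U^+dl$ and $\int_0^t\dot U^-dl$, respectively, exceed $y$. Since $U\ge0$ we have $\alpha_y\le\gamma_y$, and therefore
$$E\int_0^\infty S\dot U^-dt=\int_0^\infty ES(\gamma_y)\,dy\le\int_0^\infty ES(\alpha_y)\,dy=E\int_0^\infty S\dot U^+dt.$$
The right-hand side is finite, because $S\dot U^+\le Sv^-\le|Sv-\eta|v|^{1+\delta}|$. It follows that $J(v)\le J(\tilde v)$. Replacing $\tilde v$ by $\tilde v\wedge\bar v$ preserves the inventory constraint and does not decrease the integrand. ∎

Define the myopic clock, its inverse, and the price in the new clock by
$$A(t)=\int_0^t\bar v\,dl,\qquad\tau(q)=\inf\{t:A(t)>q\},\qquad Y(q)=S(\tau(q)).\tag{3.1}$$
Thus $Y(q)$ is the unaffected price at the moment the myopic seller sells her $q$-th share, and it is zero if she never does. It is a right-continuous non-negative supermartingale in the filtration $\mathcal G_q=\mathcal F_{\tau(q)}$, so Lemma 3.1 i) applies to it as well. Since $Y(0)=s$, the function
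$$m(q)=E[Y(q)]/s$$
is non-increasing with $m(0)=1$, and $m(0+)=1$ by Fatou's lemma. Finally, let
$$\varphi(g)=\int_0^g(1-y^\delta)^+dy.$$

We call a process *elementary* if it has the form $\sum_{j<N}g_j1_{[j\Delta,(j+1)\Delta)}$, where $\Delta$ is a power of $1/2$ and each $g_j$ is $\mathcal G_{j\Delta}$-measurable with finitely many values in $[0,1]$.

**Lemma 3.2.** *We have*
$$V(z)=\sup_gE\int_0^\infty Y(q)\varphi(g(q))\,dq,\tag{3.2}$$
*where $g\ge0$ runs over the $(\mathcal G_q)$-progressively measurable processes with $\int_0^\infty g\,dq\le z$. The supremum may be restricted to elementary processes. The function $V$ is concave and non-decreasing, and for all $q,z>0$*
$$s\,m(q)\,q\,\varphi(z/q)\le V(z)\le sq+sz\,m(q).\tag{3.3}$$

*Proof.* If $v=\gamma\bar v$ with $0\le\gamma\le1$, the integrand in (2.1) equals $S\varphi(\gamma)\bar v$. The process $g(q)=\gamma(\tau(q))1_{\{\tau(q)<\infty\}}$ is progressively measurable (Revuz and Yor, 1999, Section V.1). The substitution $q=A(t)$ and Lemma 3.1 show that $V(z)$ is at most the supremum in (3.2).

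Given any feasible $g$, truncate it at $1$. Replace it on each grid interval by its average over the preceding interval, using zero on the first. Round down to a multiple of $\Delta$ and cut off at $q=1/\Delta$. The resulting elementary processes are feasible, and they converge to $g\wedge1$ almost everywhere as $\Delta\to0$ by Lebesgue's differentiation theorem. By Fatou's lemma, elementary processes yield the full supremum.

For elementary $g$, the control $v=\bar v\sum_jg_j1_{[\tau(j\Delta),\tau((j+1)\Delta))}$ is admissible and earns the expectation in (3.2). This proves (3.2), and with it concavity and monotonicity.

The lower bound in (3.3) comes from $g=(z/q)1_{[0,q)}$. For the upper bound use $\varphi\le1$ before $q$. After $q$ use $\varphi(g)\le g$ and Lemma 3.1 i). ∎

## 4. Shape of the optimized price impact

Suppose the price and the impact coefficient are constant and trading must end at time $T$. The value is then $sH\varphi(z/H)$, where $H=\bar vT$ is the deadline measured in the myopic clock. We read $H\varphi(z/H)$ as $z$ when $H=\infty$. The next theorem says that every market has the value function of a lottery over such deadlines.

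**Theorem 4.1.**

*i) Under the standing assumptions there is a random variable $H$ with values in $(0,\infty]$, unique in law, such that*
$$V(z)=sE[H\varphi(z/H)]\quad\text{for all }z>0.\tag{4.1}$$

*ii) Conversely, fix $s>0$, a constant $\eta>0$ and any law of $H$ on $(0,\infty]$. Then (4.1) is the value function of a strictly positive continuous local martingale $S$ with $S(0)=s$, on a suitable filtered space.*

The proof rests on a stability property. Let $\mathcal K$ be the class of functions $F(z)=\int_0^zf(y)\,dy$, where $f\ge0$ is continuous and non-increasing on $[0,\infty)$, vanishes eventually, and is such that $y\mapsto f(y^{1/\delta})$ is convex. Clearly $\mathcal K$ is a convex cone.

**Lemma 4.2.** *The class $\mathcal K$ is closed under the operation*
$$(F_1\,\square\,F_2)(z)=\max_{0\le y\le z}\{F_1(y)+F_2(z-y)\}.$$

*Proof.* The function $F_3=F_1\square F_2$ is concave, non-decreasing, Lipschitz and eventually constant. Let $f_i$ be the right derivative of $F_i$, and for $\ell\ge0$ put $d_i(\ell)=\min\{z\ge0:f_i(z)\le\ell\}$. Then
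$$\sup_{z\ge0}\{F_i(z)-\ell z\}=\int_\ell^\infty d_i(l)\,dl.$$
The left-hand side is additive under $\square$ and each $d_i$ is right-continuous. Hence $d_3=d_1+d_2$.

For $y,\ell\ge0$ the inequalities $f_i(y^{1/\delta})\le\ell$ and $d_i(\ell)^\delta\le y$ are equivalent. Comparing epigraphs, we see that $f_i(y^{1/\delta})$ is convex in $y$ if and only if $d_i^\delta$ is convex.

Now $d_3^\delta=\|(d_1^\delta,d_2^\delta)\|_{1/\delta}$. Since $1/\delta\ge1$, this is a monotone norm of a pair of non-negative convex functions, and so it is convex. Thus $f_3(y^{1/\delta})$ is convex. Being right-continuous at $0$, it is also continuous. ∎

*Proof of Theorem 4.1.* *Step 1)* We approximate $V$ by members of $\mathcal K$. Enumerate the positive rationals as $z_1,z_2,\dots$. For given $n$, choose elementary controls on a common grid with $N$ steps that are $1/n$-optimal for $z_1,\dots,z_n$. Let $\mathcal E_j\subset\mathcal G_{j\Delta}$ be the finite $\sigma$-field generated by their values at steps $0,\dots,j$.

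Let $V_n$ be the supremum in (3.2) over step controls on this grid that are adapted to $(\mathcal E_j)$. Then $V_n\le V$, and $V_n\to V$ at every positive rational.

The restricted problem lives on a finite tree. With $c_j=E[\int_{j\Delta}^{(j+1)\Delta}Y\,dq\mid\mathcal E_j]\ge0$, backward induction gives $V_n=E[F_0]$, where
$$F_N=0,\qquad F_j=\big(c_j\varphi(\cdot/\Delta)\big)\,\square\,E[F_{j+1}\mid\mathcal E_j].$$
The function $\varphi(\cdot/\Delta)$ belongs to $\mathcal K$, and all expectations here are finite convex combinations. By Lemma 4.2, $V_n\in\mathcal K$.

*Step 2)* By concavity, $V_n'(z)\to V'(z)$ at every point where $V$ is differentiable. These points are dense and the right derivative $V_+'$ is right-continuous. Hence $f(y)=V_+'(y^{1/\delta})/s$ is convex on $(0,\infty)$, and in particular $V$ is continuously differentiable there.

The function $f$ is also non-negative and non-increasing. From (3.3) and $V(z)\le sz$ we get $m(q)\le f(0+)\le1$ for every $q>0$, so $f(0+)=1$. Writing $f''$ for the second derivative measure, we have
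$$f(y)=f(\infty)+\int_{(0,\infty)}(1-y/l)^+\,l\,f''(dl).$$
Letting $y\to0$ shows that $l\,f''(dl)$, together with an atom of mass $f(\infty)$ at infinity, is a probability measure. If $H^\delta$ has this law, then
$$V'(z)=sE\big[(1-(z/H)^\delta)^+\big],\tag{4.2}$$
which integrates to (4.1). Differentiating (4.2) twice with respect to $z^\delta$ recovers the law of $H$. This proves i).

*Step 3)* For ii), let $B$ be a Brownian motion independent of $H$, and include $H$ in the initial $\sigma$-field. Put
$$M(w)=se^{B(w)-w/2},\qquad\psi(w)=\frac{w}{1+w/H},\qquad t(w)=\int_0^w\psi'(l)\Big(\frac{(1+\delta)\eta}{M(l)}\Big)^{1/\delta}dl.$$
Almost surely $M$ decays exponentially, while $\psi'(w)=(1+w/H)^{-2}$. Hence $t(w)$ increases continuously and strictly to infinity.

Let $w(t)$ be its inverse and set $S(t)=M(w(t))$. This is a strictly positive continuous local martingale in the time-changed filtration, and its myopic clock is $A(t)=\psi(w(t))$. Consequently $Y(q)=M(\psi^{-1}(q))$ for $q<H$, and $Y(q)=0$ otherwise. Thus
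$$E[Y(q)\mid H]=s1_{\{q<H\}}.\tag{4.3}$$

*Step 4)* Let $H_n=H\wedge n$. By (4.3) the control $g=(z/H_n)1_{[0,H_n)}$ earns $sE[H_n\varphi(z/H_n)]$, which tends to the right-hand side of (4.1).

Conversely, let $g$ be any feasible control. Lemma 3.1 i) gives $E[\int Yg\,dq\mid H]\le sz$. On $\{H=\infty\}$ the conditional revenue is therefore at most $sz$. On $\{H<\infty\}$ we use the tangent inequality
$$\varphi(g)\le\varphi(z/H)+\varphi'(z/H)(g-z/H).$$
Together with (4.3) and $\varphi'\ge0$, it bounds the conditional revenue by $sH\varphi(z/H)$. ∎

From (4.2) we obtain
$$I(z)=\int_0^1E\big[(yz/H)^\delta\wedge1\big]\,dy.\tag{4.4}$$
The optimized impact is therefore a non-decreasing concave function of $z^\delta$, and hence of $z$. For $\delta=1$ the marginal value $V'$ is convex. So the inequality $u'''>0$ known for (2.3) holds, in its weak form, for every non-negative supermartingale price.

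Taken together, parts i) and ii) show that some continuous driftless price has exactly the value function of BCK, square-root law included. The trader in Step 3 needs no private information, since $1/H=1/A(t)-1/\langle\log S\rangle(t)$ for every $t>0$.

**Remark 4.3.** The restriction $\delta\le1$ in part i) is sharp. Take constant $\eta$, and let $S$ equal $s$ on $[0,1)$, $s/2$ on $[1,2)$ and $0$ afterwards. The function $d$ associated with $V$ as in Lemma 4.2 is a multiple of $((s-\ell)^+)^{1/\delta}+((s/2-\ell)^+)^{1/\delta}$. For $\delta>1$ its left derivative at $s/2$ is infinite, so $d^\delta$ is not convex and (4.1) fails.

## 5. Pressure to liquidate

**Theorem 5.1.** *Under the standing assumptions,*
$$\lim_{z\to\infty}I(z)=P(H<\infty)=1-m(\infty).\tag{5.1}$$
*Exactly one of the following alternatives holds:*

*i) $Y$ is a true martingale, and $V(z)=sz$ for all $z>0$;*

*ii) $Y$ is not a true martingale, and the market exerts pressure to liquidate.*

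*Proof.* By (4.4), $I(z)$ tends to $P(H<\infty)$. The same formula shows that $I$ vanishes identically if this probability is zero, and is everywhere positive otherwise.

Letting $q\to\infty$ in the lower bound of (3.3) gives $V(z)\ge sz\,m(\infty)$. The upper bound gives $\limsup_{z\to\infty}V(z)/(sz)\le m(q)$ for every $q$. This proves (5.1). Finally, the supermartingale $Y$ is a martingale if and only if $m(\infty)=1$. ∎

In alternative i) the supremum is not attained, because any trading incurs some impact cost.

The criterion depends on the impact as well as the price. Suppose $S$ is continuous and strictly positive and $\eta$ is proportional to $S$. Then the myopic clock is a multiple of calendar time, and every bubble exerts pressure. With a constant coefficient, as in BCK, the clock speeds up when the price is high, and the outcome is different.

## 6. Liquidation in a bubble

From now on $\eta$ is constant.

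### 6.1. Local volatility

Let $\sigma:(0,\infty)\to(0,\infty)$ be locally Lipschitz and let
$$dS=\sigma(S)\,dB,\tag{6.1}$$
with absorption at zero. By Delbaen and Shirakawa (2002, Theorem 1.6), such a diffusion is a true martingale if and only if $\int_1^\infty y\,\sigma(y)^{-2}dy=\infty$.

**Theorem 6.1.** *The price (6.1) exerts pressure to liquidate if and only if*
$$\int_1^\infty\frac{y^{1+1/\delta}}{\sigma(y)^2}\,dy<\infty.\tag{6.2}$$
*If (6.2) holds then $I(z)\to1$ as $z\to\infty$. If it fails then $V(z)=sz$ for all $z$.*

*Proof.* The non-negative local martingale $S$ converges. Its limit is zero, since otherwise its quadratic variation would be infinite. The clock $A$ is strictly increasing until absorption. Hence $Y$ is continuous, and it is absorbed at zero at time $A(\infty)$ if that time is finite. Before then it is a local martingale with
$$d\langle Y\rangle=\tilde\sigma(Y)^2dq,\qquad\tilde\sigma(y)^2=\sigma(y)^2\big((1+\delta)\eta/y\big)^{1/\delta}.$$
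Thus $Y$ has the law of (6.1) with $\tilde\sigma$ in place of $\sigma$. If (6.2) fails, $Y$ is a martingale by the test just quoted, and Theorem 5.1 gives $V(z)=sz$.

Suppose (6.2) holds. Tanaka's formula for $Y\wedge y$ shows that the expected total local time of $Y$ at any level $y>0$ is at most $2s$. By the occupation times formula, for every $\varepsilon>0$,
$$\int_0^\infty E\big[Y(q)1_{\{Y(q)>\varepsilon\}}\big]\,dq\le2s\int_\varepsilon^\infty\frac{y}{\tilde\sigma(y)^2}\,dy<\infty.$$
The integrand on the left is at least $s\,m(\infty)-\varepsilon$. Hence $m(\infty)=0$, and Theorem 5.1 completes the proof. ∎

For $\sigma(y)=\sigma_0y^\beta$ there is a bubble when $\beta>1$, and there is pressure when $\beta>1+1/(2\delta)$. Take linear impact and $1<\beta\le3/2$. The expected price then falls, yet a position of any size can be sold for an expected revenue arbitrarily close to its initial market value.

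### 6.2. Log-normal stochastic volatility

Let $B$ and $W$ be Brownian motions with constant correlation $\chi\in[-1,1]$, and let
$$dS=S\nu\,dB,\qquad\nu(t)=\nu_0(t)e^{R(t)},\qquad R(t)=\int_0^tG(t-l)\,dW(l).\tag{6.3}$$
Here $\nu_0$ is a positive continuous function and $G\in L^2_{\mathrm{loc}}[0,\infty)$. We assume that $R$ has continuous paths.

The rough Bergomi model has $G(t)=ct^{\alpha-1}$ with $c>0$ and $1/2<\alpha<1$. For $\chi>0$ its price is a strict local martingale (Gassiat, 2019, Theorem 1).

**Theorem 6.2.** *In the model (6.3), $V(z)=sz$ for every $z>0$ and every correlation $\chi$.*

*Proof.* We show that $m(q)=1$ for fixed $q>0$.

*Step 1)* Fix $T>0$. Put $C(t)=\int_0^t\nu^2dl$ and $\theta_n=T\wedge\inf\{t:C(t)\ge n\}$. By Novikov's criterion, $d\hat P_n=(S(\theta_n)/s)\,dP$ defines a probability measure, and $E[S(\theta_n\wedge\tau(q))]=s$. Since $\theta_n<\tau(q)$ implies $A(\theta_n)\le q$, we obtain
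$$1-m(q)\le\frac1sE\big[S(T)1_{\{A(T)\le q\}}\big]+\hat P_n\big(C(\theta_n)=n,\ A(\theta_n)\le q\big).\tag{6.4}$$

*Step 2)* Under $\hat P_n$ the processes $\hat B=B-\int_0^{\cdot\wedge\theta_n}\nu\,dl$ and $\hat W=W-\chi\int_0^{\cdot\wedge\theta_n}\nu\,dl$ are Brownian motions. The process $\hat R(t)=\int_0^tG(t-l)\,d\hat W(l)$ has the same law under $\hat P_n$ as $R$ has under $P$. For $t\le\theta_n$,
$$R(t)\le\hat R(t)+\|G\|_{L^2(0,T)}\sqrt n,\qquad\log\frac{S(t)}s=\frac{C(t)}2+\int_0^t\nu\,d\hat B,$$
the first by the Cauchy–Schwarz inequality.

Consider the event
$$\sup_{t\le T}\hat R(t)\le\sqrt n,\qquad\sup_{t\le\theta_n}\Big|\int_0^t\nu\,d\hat B\Big|\le\frac n8.$$
Its $\hat P_n$-probability tends to one, since by Doob's inequality the second condition fails with probability at most $64/n$. On this event $\nu^2\le e^{c_1\sqrt n}$ on $[0,\theta_n]$, with $c_1$ independent of $n$.

If in addition $C(\theta_n)=n$, then $C$ takes at least $\frac n2e^{-c_1\sqrt n}$ units of time to pass from $n/2$ to $n$. During that time $S\ge se^{n/8}$. Hence
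$$A(\theta_n)\ge c_2\,n\,e^{n/(8\delta)-c_1\sqrt n},$$
with $c_2>0$ independent of $n$. This exceeds $q$ for large $n$, so the last term in (6.4) tends to zero.

*Step 3)* By the definition of $A$,
$$\int_0^\infty E\big[S(T)^{1/\delta}1_{\{A(T)\le q\}}\big]\,dT\le((1+\delta)\eta)^{1/\delta}q.$$
The integrand therefore tends to zero along some sequence $T\to\infty$. By Jensen's inequality, so does the first term on the right of (6.4). Thus $m(q)=1$, and Theorem 5.1 applies. ∎

The proof suggests an interpretation. A bubble loses expectation along rare paths on which the price spikes. Here the spikes last long enough to absorb any given volume, so the seller can finish before the loss occurs.

## 7. Small orders

In this section and the next, $\delta=1$ and $\eta$ is constant. For a $C^2$ function $h$ put $\Phi_h(y,z)=yz-\eta z^2h(y)$. If $S$ is a continuous local martingale, Itô's formula gives
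$$
\begin{aligned}
d\Phi_h(S,Z)+v(S-\eta v)\,dt={}&\big(Z-\eta Z^2h'(S)\big)\,dS-\eta\big(v-Zh(S)\big)^2dt\\
&+\eta Z^2\big(h(S)^2dt-\tfrac12h''(S)\,d\langle S\rangle\big).
\end{aligned}\tag{7.1}
$$

**Proposition 7.1.** *Let $S$ be a non-negative continuous local martingale, and let $0<\varepsilon<s$ and $K>0$. Suppose that $d\langle S\rangle\le K\,dt$ until $S$ first leaves $(s-\varepsilon,s+\varepsilon)$. Then*
$$I(z)\le\frac{6K\eta}{s\varepsilon^2}\,z\quad\text{for all }z>0.$$

*Proof.* On $(s-\varepsilon,s+\varepsilon)$ the function
$$\bar h(y)=3K\big((y-s+\varepsilon)^{-2}+(s+\varepsilon-y)^{-2}\big)\tag{7.2}$$
satisfies $0<\frac12K\bar h''\le\bar h^2$ and $\bar h\ge\bar h(s)=6K/\varepsilon^2$.

Sell at the rate $v=Z\bar h(S)$ until $\theta_n=n\wedge\inf\{t:\bar h(S(t))\ge n\}$, and then stop. By (7.1),
$$V(z)\ge\Phi_{\bar h}(s,z)-E\,\Phi_{\bar h}(S(\theta_n),Z(\theta_n)).$$
If $\theta_n<n$, maximizing over the inventory bounds the terminal value of $\Phi_{\bar h}$ by $s^2/(\eta n)$. If $\theta_n=n$, that value is at most $2sze^{-n\bar h(s)}$. Letting $n\to\infty$ gives $V(z)\ge sz-\eta z^2\bar h(s)$. ∎

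For diffusions the slope of the impact curve at zero can be identified.

**Theorem 7.2.** *Let $S$ be given by (6.1), with $\int_1^\infty y^2\sigma(y)^{-2}dy<\infty$. Then the problem*
$$\tfrac12\sigma^2h''=h^2\ \text{ on }(0,\infty),\qquad\lim_{y\to\infty}h(y)/y=\infty,\tag{7.3}$$
*has a minimal non-negative solution $h$. This solution is strictly positive, and*
$$I(z)\le\frac{\eta h(s)}s\,z,\qquad\lim_{z\to0}\frac{I(z)}z=\frac{\eta h(s)}s.$$

*Proof.* *Step 1)* For $L>0$, the functions $0$ and $Ly$ are a lower and an upper solution of the differential equation in (7.3). Hence there is a solution $h_{L,n}$ on $[1/n,n]$ that lies between them and equals $Ly$ at both endpoints (De Coster and Habets, 2006, Chapter II).

The difference of two non-negative solutions is strictly convex wherever it is positive, so it has no positive interior maximum. It follows that $h_{L,n}$ decreases in $n$ and increases in $L$. The same comparison with barriers of the form (7.2) bounds $h_{L,n}$ locally, uniformly in $L$ and in large $n$. Passing to the limit in the integrated equation shows that $h_L=\lim_nh_{L,n}$ and $h=\lim_Lh_L$ are finite solutions on $(0,\infty)$.

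*Step 2)* The Green function of $-d^2/dy^2$ on $[1,n]$ is at most $y\wedge l$. Therefore, for $y\ge1$,
$$0\le Ly-h_L(y)\le L+2L^2\int_1^\infty(y\wedge l)\frac{l^2}{\sigma(l)^2}\,dl.$$
The right-hand side is $o(y)$ by dominated convergence. Thus $h_L(y)/y\to L$, and $h$ solves (7.3).

Let $\tilde h$ be any non-negative solution of (7.3). Then $h_L-\tilde h$ is negative near infinity and has non-positive upper limit at zero. By comparison $h_L\le\tilde h$, so $h$ is minimal.

*Step 3)* Let $\theta_n$ be the exit time of $S$ from $(1/n,n)$, which has finite mean. Take $L=1/(\eta z)$. Then $\Phi_{h_L}(S,Z)\ge0$ whenever $0\le Z\le z$.

For a control with $0\le v\le\bar v$, equation (7.1) bounds the expected revenue up to $\theta_n$ by $\Phi_{h_L}(s,z)$. Such a control vanishes after absorption. Monotone convergence and Lemma 3.1 give
$$V(z)\le sz-\eta z^2h_{1/(\eta z)}(s).$$

*Step 4)* Now let $L$ be arbitrary and sell at the rate $Zh_{L,n}(S)$ until $\theta_n$. At that time
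$$\Phi_{h_{L,n}}(S,Z)=S(Z-\eta LZ^2)\le\frac S{4\eta L}.$$
By (7.1), $V(z)\ge sz-\eta z^2h_{L,n}(s)-s/(4\eta L)$. Letting $n\to\infty$ and then $L\to\infty$ gives $V(z)\ge sz-\eta z^2h(s)$. Together with Step 3 this proves both formulas. Finally, $h(s)>0$ because $I(z)>0$ by Theorem 6.1, and $s$ is arbitrary. ∎

## 8. The CEV model and the boundary value problem with $a+b=0$

We now return to (2.3). On the line $a+b=0$ the function $u(x)=x$ solves the differential equation but violates the condition at infinity. For $a<1$ there is another solution, and it describes a bubble.

**Lemma 8.1.** *Let $a<1$ and $b=-a$. Then (2.3) has a solution $u\in C^1[0,\infty)\cap C^2(0,\infty)$ with $u'(0)=1$, $a-2<u''<0$ and $u''(0+)=a-2$.*

*Proof.* Put $k=2-a>1$ and consider the planar system
$$\dot\xi=\zeta-\xi,\qquad\dot\zeta=(\xi-k)\zeta.$$
Its equilibria are $(0,0)$ and the saddle $(k,k)$. The unstable direction at the saddle is $(1,1+\mu)$, where $\mu>0$ solves $\mu^2+\mu=k$. One branch of the unstable manifold therefore enters the triangle $0<\zeta<\xi<k$, in which both coordinates decrease.

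This branch cannot reach the invariant line $\zeta=0$. Nor can it reach the side $\zeta=\xi$, where $\xi-\zeta$ is strictly increasing. Hence it converges to $(0,0)$.

Along this branch define $p(x)=x\,\xi(\log x)$. Then $p(0+)=0$, $p'(x)=\zeta(\log x)\in(0,k)$, $p'(0+)=k$, and
$$x^2p''=(p-kx)p'.\tag{8.1}$$
Since $\xi\to0$, we have $p'(x)=O(x^{-k'})$ at infinity for any $k'\in(1,k)$. Thus $c=p(\infty)$ is finite and positive. Replacing $p(x)$ by $p(cx)/c$ preserves (8.1) and the properties listed before it, and makes $p(\infty)=1$.

Set $u(x)=x-\int_0^xp(y)\,dy$. By (8.1), the function $x^2u''-a(xu'-u)+\frac12(u'-1)^2$ has zero derivative. It tends to zero as $x\to0$, so it vanishes identically. ∎

**Theorem 8.2.** *Let $dS=\sigma_0S^\beta dB$ with $\sigma_0>0$ and $\beta>3/2$. Put $\kappa=2\beta-3$, and let $u$ be as in Lemma 8.1 with $a=-b=1-1/\kappa$. Then*
$$V(z)=sz\,\frac{u(x)}x,\qquad x=\eta\sigma_0^2\kappa^2s^\kappa z.\tag{8.2}$$
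*The feedback control*
$$v^*=\frac S{2\eta}\Big(1-u'\big(\eta\sigma_0^2\kappa^2S^\kappa Z^*\big)\Big)\tag{8.3}$$
*is optimal, and under it $Z^*(t)>0$ for all $t$. As $z\to0$,*
$$I(z)\sim(\beta-1)(2\beta-3)\,\eta\sigma_0^2s^{2\beta-3}z.\tag{8.4}$$

*Proof.* *Step 1)* Denote the right-hand side of (8.2) by $\hat V(s,z)$. Then $0\le\hat V\le sz$ and $\hat V_z=su'(x)$. Direct differentiation gives
$$\tfrac12\sigma_0^2s^{2\beta}\hat V_{ss}=\frac{s^2}{2\eta}\big(x^2u''-a(xu'-u)\big)=-\frac{(s-\hat V_z)^2}{4\eta}.$$
So, while $Z>0$, the process $\hat V(S,Z)+\int_0^\cdot v(S-\eta v)\,dt$ has drift
$$-\eta\Big(v-\frac{S-\hat V_z(S,Z)}{2\eta}\Big)^2.$$
For $0\le v\le\bar v$, localization and monotone convergence yield $J(v)\le\hat V(s,z)$. By Lemma 3.1, $V\le\hat V$.

*Step 2)* The function $1-u'$ is Lipschitz, takes values in $[0,1]$ and vanishes at zero. Hence (8.3) defines a unique inventory process. It stays strictly positive, and $0\le v^*\le\bar v$.

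Let $\theta_n$ be the exit time of $S$ from $(1/n,n)$. Under $v^*$ the process in Step 1, stopped at $\theta_n$, is a bounded martingale. Therefore
$$J(v^*)\ge\hat V(s,z)-E\,\hat V(S(\theta_n),Z^*(\theta_n)).$$
The function $\hat V$ increases in $z$, and $P(S(\theta_n)=n)\le s/n$. With $x_n=\eta\sigma_0^2\kappa^2n^\kappa z$ this gives
$$E\,\hat V(S(\theta_n),Z^*(\theta_n))\le\frac zn+sz\,\frac{u(x_n)}{x_n}.$$
The right-hand side tends to zero, because $\kappa>0$ and $u'(\infty)=0$. This proves (8.2) and the optimality of $v^*$.

*Step 3)* By Lemma 8.1, $I(z)=1-u(x)/x\sim(2-a)x/2$ as $z\to0$, which is (8.4). ∎

As $\beta$ runs through $(3/2,\infty)$, the parameter $a$ runs through all of $(-\infty,1)$. Every solution in Lemma 8.1 is thus the value function of a CEV bubble, and in particular it is uniquely determined by the properties listed there.

The inverse three-dimensional Bessel process has $\beta=2$, which corresponds to $a=b=0$. Here $u(x)=\frac12\log(1+2x)$, and so
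$$V(z)=\frac{\log(1+2\eta\sigma_0^2sz)}{2\eta\sigma_0^2},\qquad v^*=\frac{\sigma_0^2S^2Z^*}{1+2\eta\sigma_0^2SZ^*}.$$
With no drift, no discounting and no deadline, the best expected revenue grows only logarithmically in the size of the position.

## 9. Conclusions

We have characterized endogenous pressure to liquidate for non-negative supermartingale prices under linear or concave power impact. Pressure is present exactly when the price is not a true martingale in the myopic seller's clock. With a constant impact coefficient, sufficiently strong local volatility bubbles exert pressure, while weaker ones and log-normal stochastic volatility bubbles do not.

We have also identified the attainable value functions as the mixtures of fixed-deadline value functions. Concavity of the optimized impact therefore holds throughout this class of models, whereas the square-root law does not. Under linear impact with a constant coefficient, a driftless diffusion that exerts pressure has an optimized impact that is asymptotically linear for small orders.

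Our analysis assumes risk neutrality and purely temporary impact. We have not treated permanent or transient impact, and by Remark 4.3 the attainable curves for $\delta>1$ require a different description.
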